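# Complete Identification of Counterfactuals with Context-specific Independence Relations of Control Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Mokhtarian et al. (2022) proposed a criterion for identifying an interventional distribution from a causal graph and context-specific independence (CSI) relations whose contexts are observed roots. We show that their criterion is sufficient but not necessary, and we replace it with a necessary and sufficient graphical criterion for a much larger problem. The target may be the joint distribution of any nested counterfactuals. The data may be any collection of observational and experimental distributions, each available in chosen contexts. The criterion is exact for every choice of finite observed domains, and it depends on the domains of the non-control variables only through which of them are binary. When all experiments are available, we also remove the assumption that the contexts are roots. Deciding identifiability is $\Pi_2^p$-complete from observational data with root contexts, and coNP-complete from all experiments.

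## 1 INTRODUCTION

A causal quantity is identifiable if the available distributions and assumptions determine it. When the only assumption is a causal graph, complete algorithms are known for interventional distributions (Tian and Pearl, 2003; Shpitser and Pearl, 2006; Huang and Valtorta, 2008). Often one also knows that some edges are inactive in some contexts. Such CSI relations (Boutilier et al., 1996) make more quantities identifiable.

Mokhtarian et al. (2022) considered contexts given by observed roots, which they call control variables. Their Theorem 1 states that $P_{\mathbf t}(\mathbf S)$ is identifiable if and only if it is identifiable from the graph of every context. This does not address counterfactual quantities, such as effects on the treated, mediation effects and probabilities of causation. Its "only if" direction also fails.

**Example 1.** Take the edges $C\to X\to Y$ and $X\leftarrow U\to Y$, with $U$ hidden and $C$ a binary control. Suppose that $U\to X$ is inactive when $C=0$. One may think of $C=0$ as enrolment in a randomized trial. In the graph of context $C=1$, the effect of $X$ on $Y$ is not identifiable. However, given $C=0$, the variable $X$ is independent of $U$ and of the noise of $Y$. Hence
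$$P_x(y)=P(y\mid x,C=0).$$

The published necessity proof compares nearby distributions in which one context has probability $1-\epsilon$. These approach the boundary of the set of positive distributions, where a continuous formula need not be uniformly continuous. In Example 1, the rare context carries the information.

This paper makes the following contributions.

- For root controls, we characterize graphically when the distribution of an arbitrary counterfactual query is identifiable from an arbitrary design (Theorem 3). This gives a sound and complete algorithm. The special case of interventional queries and observational data corrects the theorem above (Corollary 2).
- For arbitrary observed controls, which may be confounded or affected by treatment, we characterize the counterfactual distributions that are identifiable from all experiments (Theorem 2).
- In both settings, we give a complete algebraic test for single probabilities, contrasts and conditional probabilities. When it fails, identification fails almost everywhere (Theorem 1).
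- We determine the complexity of both graphical problems (Theorem 4).

The proofs use a system of free polynomial coordinates for the joint distribution of all counterfactuals. The data determine some of these coordinates and are in turn determined by them.

### 1.1 Related Work

Tikka et al. (2019) gave a sound calculus for identification under CSI relations and proved that deciding non-identifiability is NP-hard. Formulas like the one in Example 1 already appear in their paper. Chen and Darwiche (2026) gave a sound algorithm for observed contexts, and showed that knowing the domains can help. Their algorithm computes each c-factor in a context of its own, which is the idea behind our witnesses. Stoltenberg et al. (2026) gave sufficient conditions for some counterfactual targets using context-specific single-world graphs. Their assumptions are not all expressible by the labels used here.

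Without CSI relations, counterfactual identification was treated by Shpitser and Pearl (2008) for all experiments, and by Correa et al. (2021, 2022) for nested queries, arbitrary experiments and several populations. These criteria do not use the number of states. That number is known to matter: for binary treatments, the effect on the treated can be recovered by subtraction (see Shpitser and Pearl, 2009). Theorem 3 accounts for all such exceptions for joint counterfactual distributions. To our knowledge, this is new even without CSI relations.

Our conditions (C1) and (C2) are context-specific forms of the recanting witness and recanting district criteria (Avin et al., 2005; Shpitser, 2013). Taking different c-factors from different experiments follows Lee et al. (2019). We use the response variables of Balke and Pearl (1994). Our coordinates adapt the Möbius parameters of Drton and Richardson (2008) and Evans and Richardson (2019). The perturbation around the uniform distribution in Lemma 2 is in the spirit of Evans (2018).

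## 2 PRELIMINARIES

Let $\mathcal G$ be a DAG with observed vertices $\mathbf N$ and hidden vertices $\mathbf U$. Hidden vertices may have parents. We fix a topological order, to which "earlier" and "later" refer. Each observed $X$ has a given finite domain $D_X$ with at least two states.

A structural equation model (SEM) sets $X=f_X(Pa_X,\epsilon_X)$ at every vertex, with independent noises. Hidden variables and noises have arbitrary finite domains.

**Definition 1 (Counterfactual query).** A *term of sort* $X\in\mathbf N$ is either a constant $x\in D_X$ or an expression $X[\iota]$. Here $\iota$ assigns a previously formed term of sort $Z$ to each $Z$ in a subset of $\mathbf N\setminus\{X\}$.

For fixed noises, the *world* of $\iota$ is obtained by setting each such $Z$ to the value of $\iota(Z)$ and solving the remaining equations. The value of $X[\iota]$ is the value of $X$ in this world. A *query* $\gamma$ is a finite tuple of terms.

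We write $X$ for $X[\varnothing]$. The distribution of $(X[\mathbf t])_{X\in\mathbf S}$ is $P_{\mathbf t}(\mathbf S)$. Other examples of queries are $(Y[x],X)$, $Y[x,R[x']]$ and $(Y[x],Y[x'])$.

A *district* of a mixed graph is a connected component of its bidirected edges.

**Definition 2 (Reachable set).** In an acyclic mixed graph, $\mathbf B$ is *reachable from* $\mathbf B_0$ if it can be obtained from $\mathbf B_0$ by repeating two operations: passing to a district of the current induced subgraph, and deleting a vertex with no child in the current set.

For bidirected-connected $\mathbf B\subseteq\mathbf B_0$, reachability can be tested greedily, as in Tian and Pearl (2003). Indeed, suppose the greedy procedure stops at $\mathbf F\supsetneq\mathbf B$. Then $\mathbf F$ is bidirected-connected and every vertex of $\mathbf F\setminus\mathbf B$ has a child in $\mathbf F$. No sequence that ends at $\mathbf B$ can remove a first vertex of $\mathbf F$.

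## 3 CONTROL VARIABLES AND IDENTIFIABILITY OF COUNTERFACTUALS

Let $\mathcal C\subseteq\mathbf N$ be the set of *controls*, and put $\mathbf O=\mathbf N\setminus\mathcal C$. A *context* is an assignment $\mathbf c$ to $\mathcal C$.

**Definition 3 (Labels and models).** A *label set* assigns to each context a set $\mathcal L(\mathbf c)$ of edges $(Y,X)$ with $Y\notin\mathcal C$. Whether $(Y,X)\in\mathcal L(\mathbf c)$ depends only on the values that $\mathbf c$ gives to the control parents of $X$. An SEM is *compatible* if, for every $(Y,X)\in\mathcal L(\mathbf c)$, the function $f_X$ ignores $Y$ at these values. A *model* is a compatible SEM with $P(\mathbf n)>0$ for all $\mathbf n$.

For root controls, this includes all maximal-regular label sets of Mokhtarian et al. (2022).

Let $\mathbf n\in D_{\mathbf N}$ have control part $\mathbf c$, and delete $\mathcal L(\mathbf c)$ from $\mathcal G$. For observed $X$, let $H$ be the set of hidden vertices with a directed path to $X$ whose vertices other than $X$ are all hidden. Let $\Pi$ be the set of observed vertices with an edge into $H\cup\{X\}$. The *mechanism* of $X$ at $\mathbf n$ is
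$$m_X(\mathbf n)=(X,\mathbf n_\Pi).$$
We say that this mechanism *assigns* the values $\mathbf n_\Pi$ to its *parents* $\Pi$.

The set $\Pi$ precedes $X$ and contains all control parents of $H\cup\{X\}$. Therefore
$$\mathbf n'_\Pi=\mathbf n_\Pi\quad\Longrightarrow\quad m_X(\mathbf n')=m_X(\mathbf n),\tag{1}$$
with the same set $H$. We may thus write $\Pi(m)$, $H(m)$ and $E(m)=H(m)\cup\{X\}$. The *response* $W_m$ is the value of $X$ when $\Pi(m)$ is set as $m$ prescribes.

**Lemma 1.** In a compatible SEM, $W_m$ is a function of the noises of $E(m)$. In any world with observed values $\mathbf n$, each observed $X$ that is not intervened on equals $W_{m_X(\mathbf n)}$. Conversely, any independent finite noises, together with any $D_X$-valued functions of this form, arise from a compatible SEM.

*Proof.* Once $\Pi(m)$ has the prescribed values, the equations of $E(m)$ ignore every parent outside $H(m)\cup\Pi(m)$. Solving these equations proves the first two claims.

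For the converse, let the *record* of a vertex consist of its noise and the values of those parents whose edges are not deleted by the current values of its control parents. Let each hidden variable output its record. In a world with observed values $\mathbf n$, the nested record of an observed $X$ displays $m=m_X(\mathbf n)$ and the noises of $E(m)$. Let $f_X$ return the prescribed $W_m$ on such a record, and a fixed state on records that occur in no world. Records omit deleted parents, so this SEM is compatible. ∎

We consider two settings.

**(R) Root controls and an arbitrary design.** Every control is a root. A *design* $\mathcal D$ is a set of pairs $(\mathbf c,\mathbf I)$ with $\mathbf I\subseteq\mathbf O$. The data are $P(\mathcal C)$ and the distributions $P_{\mathbf i}(\mathbf O\setminus\mathbf I\mid\mathbf c)$, for all $(\mathbf c,\mathbf I)\in\mathcal D$ and all $\mathbf i\in D_{\mathbf I}$. The *observational design* consists of all pairs $(\mathbf c,\varnothing)$, and its data are equivalent to $P(\mathbf N)$.

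**(E) Arbitrary controls and all experiments.** The controls are any observed variables. The data are $P_{\mathbf i}(\mathbf N\setminus\mathbf I)$ for all $\mathbf I\subseteq\mathbf N$ and all $\mathbf i$.

In setting (R), let $\mathcal G_{\mathbf c}$ be the following mixed graph on $\mathbf O$. It has $Z\to X$ when $Z$ is a parent of the mechanisms of $X$ in context $\mathbf c$. It has $X\leftrightarrow X'$ when the sets $H$ of $X$ and $X'$ meet. This is the latent projection of the context graph of Mokhtarian et al. (2022).

**Problem description:** A quantity is *identifiable* if it has the same value in any two models with the same data. We want to determine when the distribution of a query is identifiable. No continuity is assumed. Our formulas are rational with positive denominators, so requiring continuity would not change the answer.

## 4 COORDINATES FOR COUNTERFACTUAL DISTRIBUTIONS

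Two mechanisms are *linked* if their sets $E(m)$ meet. In particular, mechanisms of the same variable are linked. Connected sets and components of mechanisms refer to this relation.

A *cell* $(M,w)$ is a set of mechanisms with a value $w_m$ for each response. Write
$$q(M,w)=\Pr(W_m=w_m\text{ for all }m\in M),$$
which is $1$ for empty $M$. We use the same letter for $w$ and its restrictions. By Lemma 1,
$$q(M,w)=\prod_{K\text{ component of }M}q(K,w).\tag{2}$$

**Definition 4 (Factual cell).** A set $M$ is *coherent* if it contains at most one mechanism of each variable and its members assign equal values to common parents. A cell $(M,w)$ is *factual* if $M$ is coherent and $w_m=z$ whenever a member of $M$ assigns $z$ to the variable of $m$.

By (1), the factual cells are exactly those of the form $(\{m_X(\mathbf n):X\in\mathbf B\},\mathbf n_{\mathbf B})$. By Lemma 1 and induction along the order, this cell has probability $P_{\mathbf n_{\mathbf N\setminus\mathbf B}}(\mathbf n_{\mathbf B})$.

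For every nonempty connected $K$ and every $m\in K$, choose an *omitted state* $b_{K,m}$ of the variable of $m$. There is one requirement: if $K$ is coherent and a member of $K$ assigns $z$ to this variable, then $b_{K,m}\ne z$.

An *atom* is a cell $\alpha=(K,u)$ with $K$ nonempty and connected and $u_m\neq b_{K,m}$ for all $m\in K$. Put $\theta_\alpha=q(K,u)$. Let $\Theta$ be the set of vectors $(\theta_\alpha)$ attained by models. The *support* of a monomial in the $\theta_\alpha$ is the union of the mechanism sets of its atoms.

**Lemma 2.**

(a) Each $q(M,w)$ is a polynomial in the atoms, and the supports of its monomials are contained in $M$. Its part with support exactly $M$ is $\prod_K\ell(K,w)$, over the components $K$ of $M$, where
$$\ell(K,w)=\pm\sum_u\theta_{K,u}.$$
The sum is over all atoms $(K,u)$ with $u_m=w_m$ wherever $w_m\ne b_{K,m}$. It is never empty.

(b) The set $\Theta$ has nonempty interior. In particular, polynomial representations are unique.

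*Proof.* (a) If $M$ is disconnected, apply (2). If $K$ is connected and $w_m=b_{K,m}$, apply
$$q(K,w)=q(K\setminus\{m\},w)-\sum_{x\ne b_{K,m}}q(K,w^{m\leftarrow x}),\tag{3}$$
where $w^{m\leftarrow x}$ replaces $w_m$ by $x$. Each step either shrinks the mechanism set, or keeps it and reduces the number of omitted values. The process therefore ends at atoms. The first term of (3) contributes nothing with support $K$, which gives the formula for $\ell$.

(b) For each atom $\alpha=(K,u)$, choose a rooted spanning tree of $K$. For each tree edge $e=\{m,m'\}$, put an independent uniform sign $\xi_{\alpha,e}\in\{-1,1\}$ into the noise of a vertex of $E(m)\cap E(m')$. Let $\lambda_{\alpha,m}$ be a free parameter $\lambda_\alpha$ if $m$ is the root, and a constant $\delta>0$ otherwise.

Given the signs, let the responses be independent. A mechanism $m$ of $X$ outputs $x$ with probability
$$p_m(x)=\frac1{|D_X|}+\sum_{\alpha=(K,u):\,m\in K}\lambda_{\alpha,m}\big(\mathbb 1[x=u_m]-\mathbb 1[x=b_{K,m}]\big)\prod_{e\ni m}\xi_{\alpha,e}.$$
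For small $\delta$ and $|\lambda_\alpha|<\delta$, these are strictly positive distributions. Let $\epsilon_X$ also contain an independent draw for every mechanism of $X$ and every value of the relevant signs. Lemma 1 then yields a model.

For an atom $\beta=(K',u')$, expand
$$\theta_\beta=\mathbb E\prod_{m\in K'}p_m(u'_m).$$
Each factor selects either its constant or one atom. The sign $\xi_{\alpha,e}$ makes the expectation vanish unless both or neither of the endpoints of $e$ select $\alpha$. Hence, in a surviving term, each selected atom is selected by all of its mechanisms, including its root.

It follows that at $\lambda=0$, the derivative $\partial\theta_\beta/\partial\lambda_\alpha$ vanishes unless $K\subseteq K'$. When $K=K'$, it equals $\delta^{|K|-1}\mathbb 1[u=u']$. With the atoms ordered by size, the Jacobian is triangular with nonzero diagonal. The inverse function theorem completes the proof. ∎

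We next find the coordinates that the data determine. In setting (E), call every factual cell *revealed*. In setting (R), the revealed cells are the cells of a single control and the cells
$$\big(\{m_X(\mathbf c,\mathbf o):X\in\mathbf B\},\ \mathbf o_{\mathbf B}\big)\tag{4}$$
for which some $(\mathbf c,\mathbf I)\in\mathcal D$ has $\mathbf B$ reachable from $\mathbf O\setminus\mathbf I$ in $\mathcal G_{\mathbf c}$. Let $\mathcal R$ be the ring of polynomials in the revealed atoms.

**Lemma 3.** In either setting, the probability of every revealed cell is computable from the data and belongs to $\mathcal R$. Two models have the same data if and only if they agree on all revealed atoms.

*Proof.* Computability is immediate in setting (E). In setting (R), let $Q_{\mathbf c}[\mathbf B](\mathbf o)$ be the probability of the cell (4). It is at least $P(\mathbf c,\mathbf o)>0$. The controls are independent of all other responses, so the data give $Q_{\mathbf c}[\mathbf O\setminus\mathbf I]$.

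Deleting a childless vertex corresponds to summing over its value. In particular, $Q_{\mathbf c}[\mathbf B]$ determines $Q_{\mathbf c}$ on all initial segments of $\mathbf B$. For a district $\mathbf B'$ of $\mathbf B$, equation (2) gives the formula of Tian and Pearl,
$$Q_{\mathbf c}[\mathbf B']=\prod_{X\in\mathbf B'}\frac{Q_{\mathbf c}[\mathbf B_{\le X}]}{Q_{\mathbf c}[\mathbf B_{<X}]}.$$
Thus every revealed cell is computable.

Components of revealed cells are revealed. Now suppose a connected revealed cell has $w_m=b_{K,m}$. The cell is factual, so by the choice of omitted states, no member of $K$ has the variable of $m$ as a parent. Changing $w_m$ or deleting $m$ therefore gives a revealed or empty cell. So (2) and (3) expand every revealed cell into revealed atoms.

Finally, every data probability is a product of probabilities of revealed cells. This proves the last claim. ∎

**Theorem 1.** In either setting, a rational function $F$ of the atoms is identifiable, among the models where it is defined, if and only if it depends only on revealed atoms. Otherwise, for Lebesgue-almost every $\theta\in\Theta$, some model has the same data as $\theta$ and a different value of $F$.

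*Proof.* Sufficiency follows from Lemma 3. For the converse, write $\theta=(\rho,\eta)$, where $\rho$ lists the revealed atoms, and suppose that $F$ depends on $\eta$. For almost every $\rho$, the function $F(\rho,\cdot)$ is a nonconstant rational function. Its level sets, and the set where it is undefined, then have measure zero.

The set $\Theta$ is a countable union of semialgebraic sets, so it is measurable. It has positive measure by Lemma 2. By Fubini's theorem, almost every point of $\Theta$ lies in a slice $\{\eta:(\rho,\eta)\in\Theta\}$ of positive measure. For almost every such point, $F$ is nonconstant on the slice. The data are constant on it by Lemma 3. ∎

Every counterfactual event is a disjoint union of cells. Theorem 1 therefore gives a finite test for its probability, for contrasts of such probabilities, and for conditional probabilities. The next two sections turn this into graphical criteria for distributions.

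## 5 IDENTIFICATION FROM ALL EXPERIMENTS

A *realization* $w$ gives a value to every response. By Lemma 1, it determines every world and the value of every term.

If the world of $\iota$ is $\mathbf n$, we say that $X[\iota]$ *reads* the mechanism $m_X(\mathbf n)$. For each parent $Z$ of this mechanism, the term has an *argument* of sort $Z$. The argument is $\iota(Z)$ if $\iota$ sets $Z$, and $Z[\iota]$ otherwise. Its value is the value that the mechanism assigns to $Z$. By induction along the order, the mechanism read by a term of sort $X$ depends only on the responses of variables earlier than $X$.

**Definition 5 (Run).** The terms *used* by $w$ are those of $\gamma$ and, recursively, their arguments. The *run* of $w$ is the cell obtained by restricting $w$ to the mechanisms read by used terms. Its *output* is the value of $\gamma$.

Suppose $w'$ agrees with the run of $w$. By (1) and induction along the order, each term used by $w$ reads the same mechanism and has the same value under $w'$. So $w'$ has the same run and output. The runs therefore partition the realizations, and
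$$\Pr(\gamma=g)=\sum_{\text{runs }(M,w)\text{ with output }g}q(M,w).\tag{5}$$

Call a cell *nearly factual* if it becomes factual after changing the values of some responses of binary variables. Factual cells are included.

**Theorem 2.** In setting (E), the distribution of $\gamma$ is identifiable if and only if every component of every run is nearly factual.

The following lemma rules out cancellations in (5).

**Lemma 4.** Let $w$ and $w'$ have the same output, and let $X\in\mathbf N$. Suppose that, for each variable later than $X$, the run of $w'$ contains at most one of its mechanisms, and contains all of its mechanisms that occur in the run of $w$. Then $w$ and $w'$ use the same terms of sort $X$ or later, with the same values. Those of sort later than $X$ read the same mechanisms.

*Proof.* We use downward induction on the sort $Z$. A used term of sort $Z$ is a term of $\gamma$ or an argument of a used term of later sort. In the first case, the output gives its value. In the second case, the later term and the mechanism it reads give both the argument and its value. So these terms and values agree. If $Z$ is later than $X$, the hypothesis forces all nonconstant used terms of sort $Z$ to read one mechanism under both realizations. ∎

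*Proof of Theorem 2. Sufficiency:* Apply (5) and (2). For each binary response whose value must be changed to $z$, substitute $\mathbb 1[W_m\ne z]=1-\mathbb 1[W_m=z]$. The probability of each component becomes a signed sum of probabilities of factual cells.

*Necessity:* Assume that the distribution is identifiable.

**Step 1: no run contains two mechanisms of one variable.** Suppose otherwise, and let $X$ be the last variable for which this happens. Take a realization $w$ whose run contains two mechanisms $m,m'$ of $X$. Let $M^+$ be the mechanisms of later variables in this run. Let $f$ be the indicator, on realizations, that the output equals the output of $w$.

For each $k\in M^+\cup\{m,m'\}$, fix a state $\bar w_k\ne w_k$. Let $\Delta_k$ take the difference between the values of a function with coordinate $k$ set to $w_k$ and to $\bar w_k$. Write $f$ as the sum of the indicators of its runs, apply all the $\Delta_k$, and evaluate at $w$.

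A run contributes only if it contains $M^+\cup\{m,m'\}$ and agrees with $w$ in its other coordinates. Overwrite $w$ by such a run to obtain $w'$. By Lemma 4, $w'$ agrees with $w$ on $M^+$, and it uses the same terms of sort $X$ with the same values. These terms read the same mechanisms, because all earlier responses agree. Hence $w'$ also agrees with $w$ at $m$ and $m'$. So only the run of $w$ contributes, and it contributes $1$. In particular, $\Delta_m\Delta_{m'}f$ is not identically zero.

Let the responses other than $W_m,W_{m'}$ be independent with full support and with $\mathbb E[\Delta_m\Delta_{m'}f]\ne0$. This is possible because such distributions approximate every point mass. Independently, give $(W_m,W_{m'})$ the uniform distribution plus
$$\tau\,(\mathbb 1_{w_m}-\mathbb 1_{\bar w_m})\otimes(\mathbb 1_{w_{m'}}-\mathbb 1_{\bar w_{m'}}).$$
For small $\tau$, Lemma 1 gives a model, since both responses may use $\epsilon_X$. A factual cell contains at most one of $m,m'$, so the data do not depend on $\tau$. But $\mathbb Ef$ does, which is a contradiction.

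**Step 2: every component is nearly factual.** By Step 1 and Lemma 4 applied to the first variable, two runs with the same output are equal whenever the mechanism set of one contains that of the other.

Let $(M,w)$ be a run. By Lemma 2,  the part of (5) with support $M$ is then exactly $\prod_K\ell(K,w)$. By Theorem 1, every atom in each $\ell(K,w)$ is factual. In particular, $K$ is coherent.

Suppose a member of $K$ assigns $z$ to the variable of $m\in K$. If $w_m\ne b_{K,m}$, the atoms in $\ell(K,w)$ have $u_m=w_m$, so $w_m=z$. If $w_m=b_{K,m}$, every other state occurs as $u_m$. Each of these must equal $z$, so the variable is binary. Thus $(K,w)$ is nearly factual. ∎

## 6 MAIN RESULT

We now work in setting (R). The query may intervene on the controls or include their natural values.

Fix the natural context $\mathbf c$. Every term whose sort is a control now has a known value, so the context in every world is known. For a term $X[\iota]$ with $X\in\mathbf O$, this fixes the sets $\Pi$ and $H$ of the mechanism it reads. It also fixes the assignment $\kappa$ that the mechanism makes to $\Pi\cap\mathcal C$.

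Define the *version* of this term recursively as
$$\big(X,\ \kappa,\ (a_Z)_{Z\in\Pi\cap\mathbf O}\big),$$
where $a_Z$ is the argument for $Z$ if that is a constant, and the version of the argument otherwise. Collect the versions of the nonconstant terms of $\gamma$ with sorts in $\mathbf O$, together with all versions nested in them. The first condition is:

> **(C1)** No variable has two different versions.

Under (C1), let $\mathbf A$ be the set of variables that have a version. Let $\mathbf S\subseteq\mathbf A$ be those that have a nonconstant term in the tuple $\gamma$ itself. Write $\kappa_X$ for the control assignment in the version of $X$.

Form a mixed graph $\Gamma_{\mathbf c}$ on $\mathbf A$. It has $Z\to X$ if the version of $X$ has a nonconstant argument for $Z$. It has $X\leftrightarrow X'$ if the sets $H$ of the two versions meet. Every vertex is an ancestor of $\mathbf S$, where a vertex counts as its own ancestor.

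> **(C2)** Any two versions in one district of $\Gamma_{\mathbf c}$ assign the same value to each common control parent, and have the same argument for each other common parent.

Under (C2), call $Z\in\mathbf A$ *split* if a version in the district of $Z$ has a constant argument for $Z$. Denote this constant by $z^*$, and the set of split variables by $\Sigma$.

> **(C3)** Every split variable is binary.

For $J\subseteq\Sigma$, let $\mathbf A_J$ be the set of ancestors of $\mathbf S\setminus J$ in $\Gamma_{\mathbf c}$ after deleting $J$. A *witness* for $\mathbf B\subseteq\mathbf A$ is a pair $(\mathbf c',\mathbf I)\in\mathcal D$ such that $\mathbf c'$ extends $\kappa_X$ for all $X\in\mathbf B$, and $\mathbf B$ is reachable from $\mathbf O\setminus\mathbf I$ in $\mathcal G_{\mathbf c'}$.

> **(C4)** For every $J\subseteq\Sigma$, every district of $\Gamma_{\mathbf c}[\mathbf A_J]$ has a witness.

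**Theorem 3.** In setting (R), for every design, every query $\gamma$ and all finite observed domains, the distribution of $\gamma$ is identifiable if and only if (C1)–(C4) hold in every natural context $\mathbf c$.

*Proof.* We first derive a formula, assuming only (C1)–(C3) in a context $\mathbf c$. Given $\mathbf c$, the output of $\gamma$ is equivalent to the values $\mathbf s$ of the versions of $\mathbf S$. Let $F_{\mathbf c,\mathbf s}$ be the conditional probability of these values. For an assignment $\mathbf a$ to $\mathbf A$, let $m_X(\mathbf a)$ be the mechanism obtained by evaluating the nonconstant arguments of $X$ at $\mathbf a$. The controls are independent of the other responses, so
$$F_{\mathbf c,\mathbf s}=\mathbb E\sum_{\mathbf a:\,\mathbf a_{\mathbf S}=\mathbf s}\ \prod_{X\in\mathbf A}\mathbb 1[W_{m_X(\mathbf a)}=\mathbf a_X].$$

For a split $X$, let $\sigma_X=1$ if $\mathbf a_X=x^*$ and $\sigma_X=-1$ otherwise. Since $X$ is binary,
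$$\mathbb 1[W=\mathbf a_X]=\mathbb 1[\mathbf a_X\ne x^*]+\sigma_X\,\mathbb 1[W=x^*].$$
Expand the product, and let $J$ be the set of split variables that select the first summand. Their factors no longer depend on their parents.

The vertices outside $\mathbf A_J\cup J$ are not in $\mathbf S$ and have no child in $\mathbf A_J$. Sum over their values in reverse order. An unsplit vertex contributes $1$, and a split vertex contributes $0$. So only the *closed* sets $J$, those with $J=\Sigma\setminus\mathbf A_J$, survive. Using (2), we obtain
$$F_{\mathbf c,\mathbf s}=\sum_{J\text{ closed}}\ \sum_{\mathbf a}\ \Big(\prod_{X\in\Sigma\setminus J}\sigma_X\Big)\prod_{\mathbf B}q\big(\{m_X(\mathbf a):X\in\mathbf B\},\ \mathbf a^*_{\mathbf B}\big).\tag{6}$$
In this formula:

- $\mathbf a$ ranges over assignments to $\mathbf A_J\cup J$ with $\mathbf a_{\mathbf S}=\mathbf s$ and $\mathbf a_X\ne x^*$ for $X\in J$;
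- $\mathbf B$ ranges over the districts of $\Gamma_{\mathbf c}[\mathbf A_J]$;
- $\mathbf a^*$ is $\mathbf a$ with the value of each split $X$ replaced by $x^*$.

Every cell in (6) is factual. Indeed, its mechanisms are coherent by (C2). Suppose $Z\in\mathbf B$ is a parent of one of them. If the argument is constant, then $Z$ is split, and both the assigned value and $\mathbf a^*_Z$ equal $z^*$. Otherwise $Z$ is unsplit by (C2), and both equal $\mathbf a_Z$.

By (1), a factual cell with these mechanisms is revealed exactly when $\mathbf B$ has a witness.

*Sufficiency:* Under (C4), all cells in (6) are revealed, so Lemma 3 computes them. Averaging the conditional distributions over $P(\mathcal C)$ gives the distribution of $\gamma$.

*Necessity:* Suppose that the distribution of $\gamma$ is identifiable. Then it is also identifiable from all experiments, so the condition of Theorem 2 holds. Fix $\mathbf c$, and consider only realizations whose control responses equal $\mathbf c$.

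*(C1).* We claim that any two different constants or versions of the same sort take different values under some realization. We also claim that, if both are versions, they read different mechanisms under it.

We use induction along the order. Two different constants always differ. A version can be separated from a constant by giving another value to all responses of its variable. Two different versions differ either in their control assignments or in some argument. In the second case, induction gives earlier responses under which the two arguments differ. In both cases the versions read different mechanisms, whose responses can be given different values. This proves the claim.

If (C1) failed, some run would therefore contain two mechanisms of one variable. These are linked, so their component would not be coherent. This contradicts Theorem 2.

*(C2) and (C3).* For every assignment $\mathbf a$ to $\mathbf A$, there is a run that consists of the cell $(\{m_X(\mathbf a):X\in\mathbf A\},\mathbf a)$ and isolated control mechanisms. The components of this cell correspond to the districts of $\Gamma_{\mathbf c}$.

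If (C2) fails, some $\mathbf a$ makes two mechanisms in one component assign different values to a common parent. If (C2) holds and a split $Z$ is not binary, choose $\mathbf a_Z\ne z^*$. In either case a component is not nearly factual, again contradicting Theorem 2.

*(C4).* By Theorem 1, each polynomial
$$\Pr(\gamma=g)=\sum_{\mathbf c'}P(\mathbf c')\Pr(\gamma=g\mid\mathbf c')$$
belongs to $\mathcal R$. The atoms of the controls occur only in the factors $P(\mathbf c')$. Substitute the point mass at $\mathbf c$ for these atoms. This substitution preserves $\mathcal R$, so $F_{\mathbf c,\mathbf s}\in\mathcal R$ for all $\mathbf s$.

For any $J\subseteq\Sigma$, the set $J'=\Sigma\setminus\mathbf A_J$ satisfies $\mathbf A_{J'}=\mathbf A_J$ and is closed. It is therefore enough to consider closed sets. Call a closed $J$ *bad* if some district of $\Gamma_{\mathbf c}[\mathbf A_J]$ has no witness.

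Suppose that a bad set exists, and choose one with $\mathbf A_J$ maximal under inclusion. Choose $\mathbf s$ and $\mathbf a$ so that $(J,\mathbf a)$ occurs in (6), and put $M=\{m_X(\mathbf a):X\in\mathbf A_J\}$. By Lemma 3, the terms of (6) from sets that are not bad belong to $\mathcal R$. Hence the sum of the terms from bad sets also belongs to $\mathcal R$.

Consider the part of this sum with support $M$. By Lemma 2, a term $(J',\mathbf a')$ contributes only if its mechanisms include $M$. Maximality then gives $\mathbf A_{J'}=\mathbf A_J$, and closedness gives $J'=J$. Each vertex of $\mathbf A_J\setminus\mathbf S$ has a child in $\mathbf A_J$, whose mechanism records its value. Hence $\mathbf a'=\mathbf a$.

This part is therefore, up to sign, a single product of nonzero linear forms $\ell$, one for each district. The form of a district without a witness consists of unrevealed atoms. This contradicts membership in $\mathcal R$. ∎

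The proof gives the following procedure.

> **Algorithm 1: Counterfactual identification from $(\mathcal G,\mathcal L,\mathcal D)$.**
>
> 1. For each context $\mathbf c$:
>    1. Compute the versions of $\gamma$. If (C1), (C2) or (C3) fails, return *non-identifiable*.
>    2. For each closed $J$ and each district $\mathbf B$ of $\Gamma_{\mathbf c}[\mathbf A_J]$, find a witness $(\mathbf c',\mathbf I)$. If there is none, return *non-identifiable*.
>    3. Compute these $Q_{\mathbf c'}[\mathbf B]$ as in Lemma 3, and obtain $\Pr(\gamma\mid\mathbf c)$ from (6).
> 2. Return $\sum_{\mathbf c}P(\mathbf c)\Pr(\gamma\mid\mathbf c)$.

**Corollary 1.** Algorithm 1 returns a formula exactly when the distribution of $\gamma$ is identifiable, and this formula is correct in every model.

Now take the query $(X[\mathbf t])_{X\in\mathbf S}$, with $\mathbf T,\mathbf S\subseteq\mathbf O$ disjoint. Conditions (C1) and (C2) hold automatically, and there are no split variables. Theorem 3 becomes the corrected form of the theorem of Mokhtarian et al. (2022).

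**Corollary 2.** With root controls, $P_{\mathbf t}(\mathbf S)$ is identifiable from $P(\mathbf N)$ if and only if the following holds. For every $\mathbf c$, and every district $\mathbf B$ of the subgraph of $\mathcal G_{\mathbf c}-\mathbf T$ induced by the ancestors of $\mathbf S$, there is a context $\mathbf c'$ such that:

1. $\mathbf c'$ agrees with $\mathbf c$ on the control parents of the mechanisms of $\mathbf B$ in context $\mathbf c$;
2. $\mathbf B$ is reachable from $\mathbf O$ in $\mathcal G_{\mathbf c'}$.

Their criterion amounts to requiring $\mathbf c'=\mathbf c$. It is therefore always sufficient. It is also necessary when every control is a parent of every variable in $\mathbf O$.

**Example 2.** In Example 1, consider the query $(Y[x],X)$. In context $1$, the variable $X$ is split. For $J=\varnothing$, the district $\{X,Y\}$ has witness $(1,\varnothing)$. For $J=\{X\}$, the district $\{Y\}$ has witness $(0,\varnothing)$. In context $0$, both singleton districts have witness $(0,\varnothing)$.

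If $X$ is binary, the distribution is therefore identifiable, and (6) gives
$$\Pr(Y[x]=y,\ X\ne x\mid C=1)=P(y\mid x,C=0)-P(y,x\mid C=1).$$
If $X$ has at least three states, the distribution is not identifiable even from all experiments.

**Example 3.** Take the complete DAG on $X,L,R,Y$, in this order, with no hidden variables. Add a binary root control $C$ with children $R$ and $Y$. The query $Y[x,R[x']]$ with $x\ne x'$ defines a natural direct effect. Without labels, $L$ has two versions, so no experiments identify its distribution.

Now let $\mathcal L(0)=\{(L,R)\}$ and $\mathcal L(1)=\{(L,Y)\}$. Each context needs only one version of $L$. From observational data, Algorithm 1 returns a formula equivalent to
$$\begin{aligned}
&P(C=0)\sum_{l,r}P(l\mid x)\,P(r\mid x',C=0)\,P(y\mid x,l,r,C=0)\\
&\quad+P(C=1)\sum_{l,r}P(l\mid x')\,P(r\mid x',l,C=1)\,P(y\mid x,r,C=1).
\end{aligned}$$

## 7 COMPLEXITY

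Corollary 2 needs at most $|\mathbf N|\,|D_{\mathcal C}|^2$ reachability tests. The corrected criterion can thus be checked in polynomial time when the labels are listed context by context. We now consider compact inputs, in which each labelled edge $(Y,X)$ comes with a list of partial assignments to the control parents of $X$ that delete it.

**Theorem 4.** With compact labels, deciding whether the distribution of a query is identifiable is:

(a) $\Pi_2^p$-complete in setting (R) with the observational design, already for interventional queries and binary observed variables;

(b) coNP-complete in setting (E).

*Proof.* Every nonconstant used term has the form $Z[\iota]$ with $\iota$ occurring in $\gamma$. There are polynomially many such terms. Runs therefore have polynomial size, and versions can be computed and compared from the bottom up in polynomial time.

(a) Theorem 3 says that for all $\mathbf c$ and $J$, there exist at most $|\mathbf N|$ witnesses that pass polynomial-time checks. This proves membership.

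For hardness, take $\forall\mathbf p\,\exists\mathbf r\,\phi(\mathbf p,\mathbf r)$ with $\phi$ in 3-CNF. Deciding such sentences is $\Pi_2^p$-complete (Stockmeyer, 1976). Make the variables of $\phi$ root controls, and make all universal variables parents of $Y$. For clause $j$, add $X_j\to Y$ and a hidden $U_j$ with children $X_j$ and $Y$. Make the variables of the clause parents of $X_j$, and delete $U_j\to X_j$ when the clause is true.

The query is $Y$ with all $X_j$ set to $0$. Its only district is $\{Y\}$, and $\kappa_Y=\mathbf p$. If $\mathbf c'$ satisfies $\phi$, then $\{Y\}$ is a district of $\mathcal G_{\mathbf c'}$. Otherwise some $X_j$ has both $X_j\to Y$ and $X_j\leftrightarrow Y$, so $\{Y\}$ is not reachable. Hence the query is identifiable exactly when the sentence is true.

(b) A run that violates the condition of Theorem 2 certifies non-identifiability.

For hardness, take a CNF formula with $k$ clauses and a chain $R_0\to\cdots\to R_k$ of binary variables, with no hidden variables. Make the variables of clause $j$ root control parents of $R_j$. Delete $R_{j-1}\to R_j$ when that clause is false. The query is $(R_k[R_0=0],R_k[R_0=1])$.

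A satisfying context gives a run with two mechanisms of $R_1$. In any other context, let $j$ be the last false clause. Both terms then use the same mechanisms of $R_j,\dots,R_k$ and none from earlier in the chain. Every component is a singleton, and so is factual. Hence the query is identifiable exactly when the formula is unsatisfiable. ∎

## 8 CONCLUSION

For CSI relations of root controls, we gave a complete graphical criterion for all counterfactual distributions, all designs and all finite observed domains. It contains a corrected version of the theorem of Mokhtarian et al. (2022) as the case of interventional queries and observational data. With all experiments available, we gave a complete criterion for arbitrary observed controls. Our results do not cover hidden controls, labels on edges that leave controls, or non-root controls with only some experiments available.
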